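# Offline multi-objective optimization under ordinal assumptions on the Pareto front

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximating a Pareto front with $d$ objectives within precision $\epsilon$ takes order $\epsilon^{-(d-1)}$ comparisons in the worst case, and it has been suggested that $d$ should be read as the number of conflicting objectives. We ask what becomes of the exponent under an arbitrary *ordinal assumption*, i.e. a restriction on the ways in which the objectives may rank finitely many Pareto-optimal points. We work in Teytaud's model: $d$ is fixed, the cost is the number of binary comparisons, and precision is the Hausdorff distance between dominated sets. We show that (i) the exponent remains $d-1$ if every finite tie-free subset of a linear front is allowed, and excluding a single one gives a polynomial speed-up; (ii) for $d\ge3$ the gain in the exponent can be arbitrarily small; (iii) with three objectives the exponent is $0$, $1$, or between $3/2$ and $2$, and $3/2$ occurs; (iv) if $r$ objectives determine dominance, $2\le r<d$, and precision is required on all $d$, the exponent is $d-2$ whatever $r$.

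## 1 Introduction

Offline multi-objective optimization (MOO) aims at approximating the whole Pareto front. Teytaud [13] showed that a comparison-based algorithm needs $\Omega(\epsilon^{-(d-1)})$ comparisons for reaching precision $\epsilon$ with $d$ objectives, which is close to the cost of random search. He also suggested that, when only some of the objectives are conflicting, their number roughly takes the place of $d$.

Absence of conflict is a statement about rankings, and it does not depend on the scale on which each objective is measured. Many other assumptions have this form. We may know that some vectors of objective-by-objective comparisons never occur, or that majority vote among the objectives never cycles, or that the front is made of clusters with simple trade-offs. We call such assumptions *ordinal*. Which of them make offline MOO easier? And is the resulting exponent always an integer, so that it can be read as a number of objectives?

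Call a finite set *flat* if it has no ties and lies in the hyperplane $\sum x_i=0$ after an increasing rescaling of each objective. In the model of [13], recalled below, our two main results are the following.

**Upper bound:** there is an algorithm which, for every flat set $P$, uses $O(\epsilon^{-(d-1-c)})$ comparisons on all fronts containing no copy of $P$, for some $c=c(P)>0$. An ordinal assumption which excludes no flat set leaves the complexity at $\Theta(\epsilon^{-(d-1)})$.

**Lower bound:** with three objectives, if an ordinal assumption does not bring the complexity down to $\epsilon^{-1-o(1)}$, then all algorithms need $\Omega(\epsilon^{-3/2})$ comparisons.

For example, the Condorcet cycle $\{(1,0,-1),(0,-1,1),(-1,1,0)\}$ is flat. Three-objective fronts on which majority vote never cycles are therefore polynomially easier than general ones.

Section 2 proves the upper bound and section 3 the lower bound. Section 4 treats particular assumptions, including some with non-integer exponents and the case of redundant objectives. Section 5 discusses the hypotheses.

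### State of the art

General bounds on the size of approximate Pareto sets go back to Papadimitriou and Yannakakis [12]. The entropy argument which turns packing numbers into lower bounds on comparisons is taken from [13], and bounds for restricted families of fitness functions are given in [14]. Redundancy of objectives is defined through the dominance relation by Brockhoff and Zitzler [2]. We know of no earlier study of the complexity under general ordinal assumptions.

The closest combinatorial result is that of Marcus and Tardos [11], extended to all dimensions by Klazar and Marcus [10]: a subset of $\{1,\dots,n\}^d$ avoiding a fixed tie-free pattern has $O(n^{d-1})$ points. See [7] for improved constants and [6] for a measure-theoretic counterpart. This gives no gain here, as the grid can only contain $n^{d-1}$ mutually non-dominated points anyway. We show that the two constraints *together* save a power of $n$ exactly when the pattern is flat.

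Gowers and Long [8] obtained a power saving for a different problem, the length of 2-increasing sequences of triples. We borrow from them the idea of an induction on boxes of all shapes, with a power of the volume as the bound. The $(d-1)$-dimensional measure of antichains is studied in [4]. Our algorithm is the classical joint generation of maximal feasible and minimal infeasible points (see [1]); only its analysis is new.

### Notations and definitions

The number $d\ge2$ of objectives is fixed, and all are maximized. An *antichain* is a set of points which are pairwise incomparable for the coordinatewise order. A point of an antichain is determined by any $d-1$ of its coordinates.

As in [13], a *problem* is a nonempty compact set $X\subset[0,1]^d$ which contains all points of $[0,1]^d$ that it dominates. Its fitness is $fitness(x)=x$ on $X$ and $0$ elsewhere. Its *front* is the set of maximal points of $X$. An algorithm, possibly randomized, asks questions "does $fitness(x)$ dominate $fitness(y)$?" and returns a set. It has precision $\epsilon$ if this set is within Euclidean Hausdorff distance $\epsilon$ of $X$. Comparing $x\neq0$ with $0$ tests whether $x$ is *feasible*, i.e. in $X$.

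A *pattern* is a finite antichain of $\mathbb R^d$. A *copy* of a finite set is its image under a bijection preserving the sign of $x_i-y_i$ for all points $x,y$ and all $i$. A set is *tie-free* if no two of its points agree in any coordinate. A pattern is *flat* if it is a copy of a tie-free subset of
$$H=\{x\in\mathbb R^d;\ x_1+\dots+x_d=0\}.$$

An *ordinal assumption* is a family $\mathcal A$ of patterns which contains the singletons and is closed under taking subsets and copies. A front *satisfies* $\mathcal A$ if all its finite subsets are in $\mathcal A$. We denote by $N_{\mathcal A}(\epsilon)$ the least number of comparisons with which some algorithm has precision $\epsilon$, with probability at least $1/2$, on every problem whose front satisfies $\mathcal A$. The *exponent* of $\mathcal A$ is
$$\limsup_{\epsilon\to0}\ \log N_{\mathcal A}(\epsilon)/\log(1/\epsilon).$$
Implicit constants may depend on $d$ and $\mathcal A$. Our upper bounds are obtained by deterministic algorithms which return the set dominated by the feasible points visited. Our lower bounds hold for arbitrary yes/no questions.

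Rounding a front to a grid creates ties, so the result need not satisfy $\mathcal A$. We therefore say that a finite antichain $B\subset\mathbb Z^d$ is *admissible* if there is a map $p$ from $B$ onto a pattern of $\mathcal A$ such that
$$b_i<b'_i\ \Rightarrow\ p_i(b)<p_i(b')\qquad(b,b'\in B,\ 1\le i\le d).\tag{1}$$
We denote by $W(n)$ the largest size of an admissible antichain in $\{0,\dots,n\}^d$.

## 2 Upper bounds for fronts which omit a flat pattern

In this section we (i) define an algorithm, which does not depend on $\mathcal A$, and (ii) characterize the assumptions under which the exponent $d-1$ can be beaten.

Call $b\in\{0,\dots,n\}^d$ feasible if $b/n\in X$. Let $\mathrm{Max}$ be the set of maximal feasible grid points and $\mathrm{Min}$ the set of minimal infeasible ones.

> **Algorithm 1** Joint generation.
>
> Set $n=\lceil\sqrt d/\epsilon\rceil$ and $F=I=\emptyset$.
>
> While some grid point $b$ is neither $\le$ a point of $F$ nor $\ge$ a point of $I$, test $b$:
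>
> - If $b$ is feasible, raise each coordinate in turn as far as feasibility allows, by binary search. Add the result to $F$.
> - Otherwise, lower each coordinate in turn as far as infeasibility allows, by binary search. Add the result to $I$.
>
> Output the set dominated by $F/n$.

**Theorem 1.** *Let $\mathcal A$ be an ordinal assumption.*

*(a) If $\mathcal A$ contains all flat patterns, then $N_{\mathcal A}(\epsilon)=\Theta(\epsilon^{-(d-1)})$.*

*(b) If $\mathcal A$ omits a flat pattern $P$, there is $c=c(P)>0$ such that algorithm 1 reaches precision $\epsilon$ within $O(\epsilon^{-(d-1-c)})$ comparisons on all problems whose front satisfies $\mathcal A$.*

**Remark.** Part (b) does not come from a drop in the dimension of the front. A front $\{(t,1-t,g(t));\ t\in[0,1]\}$ has box dimension $2$ for a suitable continuous $g$, yet it contains no Condorcet cycle.

**Proof:** We use lemmas 1 to 3 below.

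(a) The antichain $\{b\in\{0,\dots,n\}^d;\ \sum b_i=n\}$ has $\Omega(n^{d-1})$ points. It is admissible, since a small perturbation within its hyperplane makes it flat. Lemma 1 gives the lower bound.

For the upper bound, a two-dimensional slice of the grid is classified with $O(n)$ tests: start at $(0,n)$, and move right after a feasible point and down after an infeasible one. Hence
$$\text{a grid of dimension }k\ge2\text{ is classified with }O(n^{k-1})\text{ tests.}\tag{2}$$

(b) As $P$ is tie-free, eq. 1 shows that an admissible antichain contains no copy of $P$. By lemmas 1 and 3, $|\mathrm{Max}|=O(n^{d\gamma})$ with $d\gamma<d-1$. By lemma 2, $|\mathrm{Min}|=O(n^{d-2+d\gamma/(d-1)})$, and this exponent is also less than $d-1$. Lemma 1 concludes. ∎

**Lemma 1.** *(a) If $\epsilon<1/(4n+4)$, then $N_{\mathcal A}(\epsilon)\ge W(n)-2$.*

*(b) Algorithm 1 has precision $\epsilon$ and uses $O((|\mathrm{Max}|+|\mathrm{Min}|)\log n)$ comparisons. If the front satisfies $\mathcal A$, then $\mathrm{Max}$ is admissible.*

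**Proof:** (a) We first recall the argument of [13]. For a fixed random seed, $N$ comparisons lead to at most $2^N$ outputs. If $L$ problems satisfying $\mathcal A$ are pairwise more than $2\epsilon$ apart, each output is correct for at most one of them. Averaging over the seed gives
$$N_{\mathcal A}(\epsilon)\ge\log_2L-1.\tag{3}$$

Let $B\subset\{0,\dots,n\}^d$ be admissible of size $W(n)$. By eq. 1, we can rescale the coordinates so that $(n+1)p_i(b)\in(b_i,b_i+\frac12]$. For $b\ne b'$, the point $p(b)$ then exceeds $p(b')$ by at least $1/(2n+2)$ in some coordinate. The sets dominated by the $2^{W(n)}-1$ nonempty subsets of $p(B)$ are therefore pairwise at least $1/(2n+2)$ apart, and eq. 3 applies.

(b) Each iteration uses $O(\log n)$ tests and finds a new element of $\mathrm{Max}$ or $\mathrm{Min}$. At the end $F=\mathrm{Max}$. Every $x\in X$ is within $\sqrt d/n$ of the feasible point $\lfloor nx\rfloor/n$, which gives the precision.

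For $b\in\mathrm{Max}$, choose a point $p(b)\ge b/n$ of the front. Maximality gives $\lfloor np(b)\rfloor=b$, hence eq. 1. ∎

The known estimate $|\mathrm{Min}|=O(|\mathrm{Max}|^{\lfloor d/2\rfloor})$ (see [9]) is too weak for theorem 1 when $d\ge4$. The first bound below replaces it. The second one is known [3, 9].

**Lemma 2.** *For every problem, $|\mathrm{Min}|=O(n^{d-2}|\mathrm{Max}|^{1/(d-1)})$. If $d=3$, then $|\mathrm{Min}|\le2|\mathrm{Max}|+1$.*

**Proof:** As $0$ is feasible, it suffices to count the $y\in\mathrm{Min}$ with $y_i>0$, for a fixed $i$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the unit vectors. Choose $b(y)\in\mathrm{Max}$ with $b(y)\ge y-\mathbf e_i$. Then $b_i(y)=y_i-1$, since $y$ is infeasible. Fix an integer $L\ge1$. There are two cases.

- We have $b_j(y)-y_j<L$ for all $j\ne i$. For a given $b(y)$, such points form an antichain in a $(d-1)$-dimensional grid of side $L$. In total there are at most $|\mathrm{Max}|L^{d-2}$ of them.
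- We have $b_j(y)-y_j\ge L$ for some $j\neq i$. Each point $z=y+s\mathbf e_j$, $0\le s<L$, is then infeasible with $z-\mathbf e_i$ feasible. The grid has at most $(n+1)^{d-1}$ points $z$ with this property, one per line in direction $i$. Distinct $y$ lie on distinct lines in direction $j$, so each $j$ accounts for at most $(n+1)^{d-1}/L$ points $y$.

The number $(n+1)|\mathrm{Max}|^{-1/(d-1)}$ is at least $1$. Taking its ceiling as $L$ gives the first bound.

For $d=3$, build the feasible slices $\{x_3=s\}$, for $s$ decreasing, by adding the rectangles dominated by the points of $\mathrm{Max}$ one at a time. The complement initially has one minimal point, and each rectangle creates at most two. For $y\in\mathrm{Min}$, the pair $(y_1,y_2)$ is minimal in the complement of the slice $s=y_3$, and it determines $y$. ∎

**Lemma 3.** *For every flat pattern $P$ there are $\gamma<(d-1)/d$ and $K$ such that every antichain $B\subset\prod_i\{1,\dots,n_i\}$ containing no copy of $P$ satisfies*
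$$|B|\le K(n_1\cdots n_d)^\gamma.$$

The idea is as follows. Seen from far away, $B$ lies on a Lipschitz hypersurface. At almost every point of the part that it occupies, the tangent hyperplane must be parallel to an axis, as otherwise $P$ would appear. There $B$ is covered cheaply by long thin boxes, and the argument can be repeated inside each box.

**Proof:** We may assume $|P|\ge2$. Set $\theta=(d-1)/d$. Let $\mathcal K$ be the family of nonempty compact sets $S\subset[0,1]^d$ which contain neither a copy of $P$ nor two points of which one is strictly larger in all coordinates. Both forbidden configurations are defined by strict inequalities. So $\mathcal K$ is closed for the Hausdorff distance, hence compact. All boxes below are axis-parallel.

*First step: tangent hyperplanes.* Fix $S\in\mathcal K$ and write points as $u+s\mathbf 1$, with $u\in H$ and $\mathbf 1=(1,\dots,1)$. Two points of $S$ satisfy $|s-s'|\le\|u-u'\|$, as otherwise one is strictly larger in all coordinates. Therefore $S=\Gamma(Z)$, where $Z\subset H$ is compact, $\Gamma(u)=u+g(u)\mathbf 1$, and $g$ is $1$-Lipschitz. Extend $g$ to a $1$-Lipschitz function on $H$.

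Let $Z'$ be the set of density points of $Z$ at which $g$ is differentiable. By the theorems of Lebesgue and Rademacher [5], $Z\setminus Z'$ has measure zero.

Consider $u\in Z'$ and the hyperplane $\Pi=D\Gamma(u)H$. For every $v\in H$, the set $Z$ contains a point $u+rv+o(r)$ as $r\to0$, so $S$ contains a point $\Gamma(u)+rD\Gamma(u)v+o(r)$. Every finite tie-free subset of $\Pi$ thus has a copy in $S$.

Let $\nu$ be a normal of $\Pi$. If $\nu$ had entries of both signs, $\Pi$ would contain a strictly positive vector, which is excluded. So we can take $\nu\ge0$. If all entries were positive, $x\mapsto(x_i/\nu_i)_i$ would map $H$ onto $\Pi$, which would then contain a copy of $P$. Hence some $\nu_j=0$, i.e. $\Pi$ contains the axis direction $\mathbf e_j$.

*Second step: a cheap cover.* We claim that $S$ has a finite cover by open boxes $R$ with
$$\sum_R\mathrm{vol}(R)^\theta\le2^{-d-1}.\tag{4}$$
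For a cube of side $r$ we have $\mathrm{vol}^\theta=r^{d-1}$. As $\Gamma$ is Lipschitz and $Z\setminus Z'$ is null, countably many open cubes cover $\Gamma(Z\setminus Z')$ at an arbitrarily small cost.

Now fix a large $M$. For $u\in Z'$, choose $r=r_u\le1$ so small that the image by $\Gamma$ of the ball of center $u$ and radius $5r$ lies within $r/M$ of $\Gamma(u)+\Pi$. This image has diameter $O(r)$, and $\mathbf e_j\in\Pi$. It is therefore covered by $O(M^{d-2})$ open boxes with side $O(r)$ in direction $j$ and $r/M$ in the others. Their cost is
$$O\big(M^{d-2}(r^dM^{-(d-1)})^\theta\big)=O(r^{d-1}M^{-1/d}),$$
with constants depending on $d$ only.

By Vitali's covering lemma [5], there is a countable disjoint family of balls, with centers $u\in Z'$ and radii $r_u$, whose fivefold enlargements cover $Z'$. These balls lie in a bounded part of $H$, so $\sum r_u^{d-1}=O(1)$. The total cost for $\Gamma(Z')$ is thus $O(M^{-1/d})$. Taking $M$ large and extracting a finite subcover gives eq. 4.

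*Third step: uniformity.* An open cover of $S$ also covers all sets close enough to $S$. As $\mathcal K$ is compact, there is a finite list of finite covers satisfying eq. 4 such that each member of $\mathcal K$ is covered by one of them. By continuity, we can choose $\gamma$ with $(d-2)/(d-1)<\gamma<\theta$ such that each cover in the list satisfies
$$\sum_R\mathrm{vol}(R)^\gamma\le2^{-d}.\tag{5}$$
Choose $K\ge1$ such that all sides of all these boxes are at least $1/K$.

*Fourth step: induction on $V=n_1\cdots n_d$.* Suppose first that some $n_i\le K$. The size of $B$ is at most the product of all sides but a largest one, so
$$|B|\le KV^{(d-2)/(d-1)}\le KV^\gamma.$$

Otherwise, divide coordinate $i$ by $n_i$. If nonempty, $B$ becomes a member of $\mathcal K$, and we take a cover from the list. A box $R$ with sides $r_i$ contains at most $r_in_i+1\le2r_in_i$ grid values on axis $i$. It thus meets the grid in a subgrid of at most $2^d\mathrm{vol}(R)V$ points, which is at most $V/2$ by eq. 4. By induction and eq. 5,
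$$|B|\le\sum_RK\big(2^d\mathrm{vol}(R)V\big)^\gamma\le KV^\gamma.\qquad∎$$

## 3 Lower bounds for three objectives

We now show that, for $d=3$, no ordinal assumption has an exponent strictly between $1$ and $3/2$. The obstruction is the set
$$T_M=\{(Mt+w,\ M(M-1-t)+v,\ M^2-1-Mv-w);\ 0\le t,v,w<M\},$$
where $t,v,w$ are integers. It has $M^3$ points in a grid of side $M^2$. Products of this kind are classical (compare the constructions in [8]).

The set $T_M$ is an antichain. Two points with different $t$ are ranked oppositely by coordinates 1 and 2. Two points with the same $t$ and different $v$ are ranked oppositely by coordinates 2 and 3. The remaining pairs are ranked oppositely by coordinates 1 and 3.

**Theorem 2: gap theorem.** *Let $d=3$. Every ordinal assumption $\mathcal A$ satisfies exactly one of the following:*

*(a) $N_{\mathcal A}(\epsilon)=\Theta(\log(1/\epsilon))$;*

*(b) $N_{\mathcal A}(\epsilon)=\Omega(\epsilon^{-1})$ and $N_{\mathcal A}(\epsilon)\le\epsilon^{-1-o(1)}$;*

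*(c) $N_{\mathcal A}(\epsilon)=\Omega(\epsilon^{-3/2})$ and $N_{\mathcal A}(\epsilon)=O(\epsilon^{-(2-c)})$ for some $c>0$;*

*(d) $N_{\mathcal A}(\epsilon)=\Theta(\epsilon^{-2})$.*

**Proof:** By lemmas 1 and 2, algorithm 1 uses $O(W(n)\log n)$ comparisons.

If the patterns of $\mathcal A$ have bounded size, this is $O(\log n)$. Eq. 3 applied to one-point fronts gives the matching lower bound, and we are in case (a).

Otherwise, take a pattern with $n+1$ points and replace its coordinates by their ranks. This shows $W(n)\ge n+1$. If also $W(n)\le n^{1+o(1)}$, we are in case (b).

In the remaining case, there is $\delta>0$ such that $W(n)\ge n^{1+\delta}$ for infinitely many $n$. Apply lemma 4 below, with $m=M^2$, to the corresponding admissible antichains. Send the point of $T_M$ with parameters $(t,v,w)$ to $q(t,Mv+w,w)$. By eqs. 6–8, this map preserves all strict inequalities between coordinates. Composing with eq. 1, we see that $T_M$ is admissible, up to a permutation of the coordinates.

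Hence $W(M^2-1)\ge M^3$ for all $M$, and lemma 1 gives $N_{\mathcal A}(\epsilon)=\Omega(\epsilon^{-3/2})$. By theorem 1 we are in case (c) or (d). ∎

**Lemma 4.** *Fix $\delta>0$ and $m\ge2$. Assume that, for infinitely many $n$, we are given an antichain $B\subset\{0,\dots,n\}^3$ with $|B|\ge n^{1+\delta}$. Then one of these antichains contains points $q(t,u,w)$, $0\le t,u,w<m$, such that, after a permutation of the coordinates,*
$$q_1(t,u,w)<q_1(t',u',w')\quad\text{if }t<t',\text{ or if }t=t'\text{ and }w<w';\tag{6}$$
$$q_2(t,u,w)<q_2(t',u',w')\quad\text{if }t>t',\text{ or if }t=t'\text{ and }u<u';\tag{7}$$
$$q_3(t,u,w)<q_3(t',u',w')\quad\text{if }u>u'.\tag{8}$$

The idea is as follows. A typical point of $B$ lies on three long staircases, one in each coordinate slice. Any two of them can be compared by their widths along the coordinate in which both move. These comparisons cannot form a cycle, because $B$ is an antichain. Following the staircases from the widest to the narrowest then produces the required points.

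**Proof:** All objects depend on $n$, and we pass to subsequences freely. A subset $B'\subset B$ is *large* if $|B'|\ge n^{-o(1)}|B|$. Below, $\{i,j,k\}=\{1,2,3\}$.

An *$i$-run* is a nonempty subset of $B$ on which coordinate $i$ is constant. Coordinates $j$ and $k$ order an $i$-run strictly and in opposite ways. Let $\ell_j(R)=1+\max_Rx_j-\min_Rx_j$. For an $i$-run we have $\ell_j(R)\ge|R|$.

*First step: regular runs.* Suppose that a large set $B'$ is partitioned into at most $n^{-\beta}|B'|$ $i$-runs, with $\beta>0$ fixed. We claim that there are disjoint subsets $R$ of these runs, with a large union, and constants $C,\eta>0$ and $e_{ij},e_{ik}\ge\eta$, such that, uniformly in $R$ and for $h\in\{j,k\}$,
$$|R|\ge n^\eta,\qquad \ell_h(R)=n^{e_{ih}+o(1)},\qquad \ell_h(S)\ge\Big(\frac{|S|}{|R|}\Big)^C\ell_h(R)\ \text{ for }\emptyset\ne S\subset R.\tag{9}$$

We use an extremal choice, as in Wolff's two-ends reduction [15]. Set $C=6/\beta$. While a run has at least $n^{\beta/2}$ remaining points, remove from them a nonempty subset $R$ minimizing $\ell_j(R)\ell_k(R)/|R|^C$.

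The minimum is at most $(n+1)^2/n^3$, so $|R|^C\ge n/4$. This gives the first property with $\eta=1/(2C)$. The third one follows from minimality, as neither width of $S$ exceeds that of $R$. At most $n^{-\beta/2}|B'|$ points are never removed. Classify the sets $R$ by $(\lfloor\log_2\ell_j(R)\rfloor,\lfloor\log_2\ell_k(R)\rfloor)$ and keep the class covering most points, which loses a factor $O(\log^2n)$. The second property then holds along a subsequence, and the claim is proved.

*Second step: distinct scales.* The first step applies to any large set, partitioned into its at most $n+1$ slices, with $\beta=\delta/2$.

It can also be repeated so as to decrease both exponents. Divide the ranges of coordinates $j$ and $k$ on each $R$ into $\lceil n^{\eta/2}\rceil$ equal intervals. By monotonicity, this cuts $R$ into at most $2\lceil n^{\eta/2}\rceil$ pieces. The first step applies to these pieces with $\beta=\eta/3$, and both exponents drop by at least $\eta/2$. Within three attempts, we can therefore avoid one prescribed value for $e_{ij}$ and one for $e_{ik}$.

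Do this for $i=1,2,3$, each time inside the union of the runs selected previously. We obtain a large set $B_0$, each point of which belongs to one selected $i$-run for every $i$, with $e_{ij}\ne e_{kj}$ for all $\{i,j,k\}=\{1,2,3\}$. We say that $i$ *beats* $k$ if $e_{ij}>e_{kj}$.

*Third step: moves along runs.* Let $B'\subset B_0$ be large and fix $(i,j)$. We claim that there are a large $B''\subset B'$ and intervals $J_0<\dots<J_{m-1}$, separated by gaps $n^{e_{ij}+o(1)}$, with the following property. Each $p\in B''$ has *successors* $p^0=p,p^1,\dots,p^{m-1}\in B'$ in its selected $i$-run such that
$$p^h_j-p_j\in J_h\quad(h<m),\qquad p^h_k-p^{h+1}_k=n^{e_{ik}+o(1)}\quad(h<m-1).\tag{10}$$
The intervals do not depend on $p$.

Set $\tau=|B'|/(4m|B|)=n^{-o(1)}$. In each selected $i$-run $R$, list the points of $B'\cap R$ by increasing coordinate $j$, and let $p^h$ be the point $h\lceil\tau|R|\rceil$ places after $p$. For large $n$, this is undefined for at most $2m\tau|R|$ points of $R$, hence for at most $|B'|/2$ points in all.

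By eq. 9, consecutive successors differ by $n^{e_{ij}+o(1)}$ in coordinate $j$ and by $n^{e_{ik}+o(1)}$ in coordinate $k$. Let $3\lambda$ be the smallest of all these differences in coordinate $j$. The vector $(\lfloor(p^h_j-p_j)/\lambda\rfloor)_{h<m}$ takes only $n^{o(1)}$ values, as $m$ is fixed. Let $B''$ be the set of points giving the most frequent value $(a_h)$, and let $J_h=[a_h\lambda,(a_h+1)\lambda)$. As $a_{h+1}\ge a_h+3$, the claim follows.

*Fourth step: there is no cycle.* Suppose, after renumbering, that 3 beats 1, 1 beats 2 and 2 beats 3:
$$e_{32}>e_{12},\qquad e_{13}>e_{23},\qquad e_{21}>e_{31}.$$
Apply the third step successively with $(i,j)=(2,1),(1,3),(3,2)$, getting $B_0\supset B_1\supset B_2\supset B_3$. From a point of $B_3$, move to its successor $p^1$ along a 3-run, then likewise along a 1-run, then along a 2-run.

Up to factors $n^{o(1)}$, coordinates $1,2,3$ gain $n^{e_{21}},n^{e_{32}},n^{e_{13}}$ and lose $n^{e_{31}},n^{e_{12}},n^{e_{23}}$ respectively. The last point dominates the first one, a contradiction.

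*Fifth step: conclusion.* We can now renumber so that 3 beats 1 and 2, and 1 beats 2:
$$e_{32}>e_{12},\qquad e_{31}>e_{21},\qquad e_{13}>e_{23}.$$
Apply the third step successively with $(i,j)=(2,1),(1,3),(3,1)$, getting $B_0\supset B_1\supset B_2\supset B_3$. Let $q(t)\in B_2$ be the successors of a point of $B_3$ along its 3-run. Let $q(t,u)\in B_1$ be those of $q(t)$ along its 1-run, numbered backwards. Let $q(t,u,w)$ be those of $q(t,u)$ along its 2-run. For large $n$:

- The numbers $q_1(t)$ increase by steps $n^{e_{31}+o(1)}$. The difference $q_1(t,u,w)-q_1(t)$ is at most $n^{e_{21}+o(1)}$ and lies in the interval $J_w$ of the first application, whatever $u$. This gives eq. 6.
- The numbers $q_2(t)$ decrease by steps $n^{e_{32}+o(1)}$. The number $q_2(t,u,w)=q_2(t,u)$ increases strictly with $u$ and is within $n^{e_{12}+o(1)}$ of $q_2(t)$. This gives eq. 7.
- The number $q_3(t)$ does not depend on $t$. So $q_3(t,u)$ lies in an interval depending only on $u$, and these intervals decrease with gaps $n^{e_{13}+o(1)}$. The last move changes coordinate 3 by at most $n^{e_{23}+o(1)}$. This gives eq. 8. ∎

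## 4 Bounds for particular assumptions

We now show that the thresholds in theorems 1 and 2 cannot be improved, and we treat redundant objectives. We use three ordinal assumptions.

- **Clusters** ($d=3$). A pattern is in $\mathcal C$ if it can be partitioned into groups $A_1,\dots,A_k$ with two properties. For $s<t$, all points of $A_s$ are strictly worse on objective 1 and strictly better on objective 2 than all points of $A_t$. Inside a group, no point is strictly better than another on both objectives 2 and 3.
- **Coarse trade-offs** ($d\ge3$, $m\ge2$). A set is *$m$-split* if each axis can be partitioned into at most $m$ intervals so that the occupied cells are at least two in number and have pairwise incomparable index vectors. A pattern is in $\mathcal S_m$ if all its subsets with at least two points are $m$-split.
- **Redundancy** ($2\le r<d$). A pattern is in $\mathcal R_r$ if none of its points is at least as good as another on all of the first $r$ objectives. This says that, on the front, these $r$ objectives are non-conflicting with the full set in the sense of [2].

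**Theorem 3.**

*(a) $N_{\mathcal C}(\epsilon)$ is $\Omega(\epsilon^{-3/2})$ and $O(\epsilon^{-3/2}\log(1/\epsilon))$.*

*(b) The exponent of $\mathcal S_m$ is at least $d-1-\log d/\log m$ and is less than $d-1$. In particular, infinitely many non-integer exponents occur for each $d\ge3$.*

*(c) $N_{\mathcal R_r}(\epsilon)$ is $\Theta(\epsilon^{-(d-2)})$ if $2\le r\le d-2$, and $\Theta(\epsilon^{-(d-2)}\log(1/\epsilon))$ if $2\le r=d-1$.*

**Proof:** (a) Grouping by $t$ shows that $T_M\in\mathcal C$. By lemmas 1 and 2, it remains to prove $W(n)=O(n^{3/2})$.

Let $B\subset\{0,\dots,n\}^3$ be admissible, with nonempty groups $B_1,\dots,B_k$. By eq. 1, from one group to a later one, $b_1$ does not decrease and $b_2$ does not increase. As $(b_1,b_2)$ determines $b$, the difference $b_1-b_2$ increases strictly, so $k\le2n+1$. Hence, with the widths $\ell_j$ of section 3,
$$\sum_t\ell_j(B_t)\le n+k\le3n+1\qquad(j=1,2).$$
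Inside a group $b_2-b_3$ is injective, so $|B_t|\le2n+1$. Also $|B_t|\le\ell_1(B_t)\ell_2(B_t)$. By the Cauchy–Schwarz inequality,
$$|B|\le\sqrt{2n+1}\sum_t\sqrt{\ell_1(B_t)\ell_2(B_t)}\le(3n+1)\sqrt{2n+1}.$$

(b) Some level set $E$ of the coordinate sum in $\{0,\dots,m-1\}^d$ has at least $m^{d-1}/d$ points. Consider the $|E|^k$ points $\sum_{h<k}m^hb^{(h)}$ with digits $b^{(h)}\in E$. Any subset with at least two points is $m$-split according to the most significant digit on which its points do not all agree. These points thus form a pattern of $\mathcal S_m$, so $W(m^k-1)\ge(m^{d-1}/d)^k$. Lemma 1 gives the lower bound.

By theorem 1, it remains to find a flat pattern which is not $m$-split. Let $D$ be the closed unit ball of $H$ and $\rho=\max_Dx_1$. As $d\ge3$, no point of $D$ has two coordinates of absolute value $\rho$. By compactness, there is $\rho'\in(0,\rho)$ such that each point of $D$ has at most one coordinate of absolute value at least $\rho'$. Let $P\subset D$ be a finite tie-free $\eta$-net of $D$ containing $0$, and suppose that $P$ is $m$-split.

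If all cuts are at absolute value at least $\rho'$, each occupied cell differs from the cell of $0$ in at most one index. Two occupied cells are then comparable.

Otherwise there is a cut $x_i=s$ with $|s|<\rho'$. Its intersection with $D$ is a ball of dimension $d-2\ge1$, with radius bounded below, on which each other coordinate is a non-constant affine function. There are at most $dm$ cuts. By a volume comparison, this ball therefore contains a point $z$ at distance at least $\sigma=\sigma(d,m)>0$ from the boundary of $D$ and from all cuts on the other axes. If $\eta$ was chosen small enough in terms of $\sigma$, then $P$ has points at distance less than $\sigma$ from $z$ on both sides of the cut. Their cells differ in index $i$ only and are comparable. Both cases contradict the splitting.

(c) The points $(t,n-t,y)$, with $0\le t\le n$, $y\in\{0,\dots,n\}^{d-2}$ and $\sum y_i=n$, form an antichain of size $\Omega(n^{d-2})$. Replacing the values of $t$ by distinct nearby reals gives a pattern of $\mathcal R_2\subset\mathcal R_r$. The antichain is thus admissible, and lemma 1 gives $\Omega(\epsilon^{-(d-2)})$.

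For $r=d-1$, consider also the fronts $\{(a,f(a))/n\}$, where $a$ ranges over the points of $\{0,\dots,n\}^{d-1}$ with sum $n$, and $f$ takes arbitrary values in $\{1,\dots,n\}$. They define $n^{\Omega(n^{d-2})}$ problems which are pairwise at least $1/n$ apart. Eq. 3 gives the logarithmic factor.

For the upper bound, let $X'$ be the set of $a\in\{0,\dots,n\}^r$ such that $(a,0)$ is feasible. By eq. 2, it is found with $O(n^{r-1})$ tests. Consider $(a,y)\in\mathrm{Max}$, and write $(a,y)=\lfloor np\rfloor$ with $p$ on the front. If $a+\mathbf 1\in X'$, some point of the front is strictly better than $p$ on the first $r$ objectives, which is excluded.

So $a$ is the last point of $X'$ on its line in direction $\mathbf 1$, and there are $O(n^{r-1})$ such points. For each of them we classify the grid $\{a\}\times\{0,\dots,n\}^{d-r}$. This takes $O(n^{d-r-1})$ tests by eq. 2 if $d-r\ge2$, and $O(\log n)$ tests if $d-r=1$. All of $\mathrm{Max}$ is found in this way. ∎

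## 5 Discussion and conclusion

Among ordinal assumptions, the exponent $d-1$ of [13] is decided by one test case, the linear front. It persists if all tie-free patterns of that front are allowed, and it drops otherwise. Below $d-1$ it is not in general a count of objectives. With three objectives it takes infinitely many values in $[3/2,2]$, and none in $(0,1)$ or $(1,3/2)$. We now review the hypotheses.

**Smooth fronts remain hard.** A continuously differentiable piece of front with a strictly positive normal contains all flat patterns, by the tangent argument of lemma 3. The speed-up therefore concerns fronts with a degenerate, clustered or combinatorial structure. Algorithm 1 benefits from this structure without being told which pattern is missing.

**Precision is required on all objectives.** If it is required only on the $r$ objectives which determine dominance, the exponent is $r-1$, as anticipated in [13]. Theorem 3(c) shows that this does not carry over to the discarded objectives. Removing them preserves the Pareto set, but a good approximation of the reduced front may be a poor one of the original front. In the worst case, any number of redundant objectives saves exactly one unit in the exponent, as long as $r\ge2$.

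**The results are asymptotic.** The number of objectives is fixed and $\epsilon\to0$. The constant $c(P)$ comes from a compactness argument, and we give no explicit lower bound on it. By theorem 3(b), for $d\ge3$ no positive bound holds for all $P$.

**The cost is the number of comparisons.** Our upper bounds use the family of problems of [13], on which one comparison decides whether a target vector is attainable. For other problems they bound the number of such attainability tests, each of which may be expensive.

**Open questions.** We have not determined the set of exponents in case (c) of theorem 2, nor whether the upper limit defining the exponent is always a limit. We also do not know whether an assumption on *pairs* of points only, such as a list of non-conflict relations, can have a non-integer exponent.
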